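\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Randomized Matrix Multiplication without Independence:
Sharp Bounds for Gaussian Multipliers of Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pan and Qian proved that multiplication by a matrix of independent
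Gaussian variables is unlikely to decrease the smallest positive
singular value by much. We show that independence is not needed. Our
only assumption on a Gaussian multiplier $H$ is that $u^*Hv$ has
variance at least $\sigma^2$ for all unit vectors $u$ and $v$. Among all
complex multipliers with this property, whatever their means and
covariances, the one with independent centered entries is exactly the
worst. Edelman's law becomes an inequality for the whole class, and it
holds jointly for all leading blocks of a product. We also obtain sharp
bounds for rectangular products. The class contains multipliers that can
be applied in nearly linear time, which therefore support Gaussian
elimination with no pivoting and low-rank approximation at every level
of failure probability. For real multipliers we sharpen the bound of Pan
and Qian and extend it to arbitrary covariance, losing the square root
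of the dimension in this extension.
\end{abstract}

\paragraph{\bf 2020 Math. Subject Classification:}
15B52, 15A12, 60B20, 65F05, 65F55

\paragraph{\bf Key Words:}
Random multipliers, Dependent entries, Smallest singular value, GENP,
Low-rank approximation


\section{Introduction}\label{sintro}

A random multiplier is cheap to apply only if it has structure, and
structure usually makes its entries dependent. The sharp estimates for
randomized products, however, assume independence. The basic one is
\cite[Theorem 4.1]{PQ12}. Let $M$ be a fixed real $m\times n$ matrix of
rank $\rho$, let an $n\times r$ matrix $H$ have independent real
Gaussian entries with variance $\sigma^2$ and arbitrary means, and write
$k=\min\{r,\rho\}$. Then
\begin{equation}\label{eqold}
\Pb\{\|(MH)^+\|\ge 2.35\,x\sqrt k\,\|M^+\|/\sigma\}\le 1/x .
\end{equation}

We allow the entries of $H$ to be jointly Gaussian with any covariance
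such that
\begin{equation}\label{eqhyp}
\Var(u^*Hv)\ge\sigma^2\quad\hbox{for all unit vectors $u$ and $v$.}
\end{equation}
We need no upper bound on the variances or on the means. The covariance
matrix of the entries can be highly singular: for $r=n$ it has order
$n^2$, but its rank can be nearly linear in $n$. Our main result,
Theorem \ref{thmain}, states that every complex Gaussian multiplier
satisfying (\ref{eqhyp}) obeys
\begin{equation}\label{eqnew}
\Pb\{\|(MH)^+\|> x\sqrt k\,\|M^+\|/\sigma\}\le 1-e^{-1/x^2}<1/x^2
\end{equation}
for every real or complex $M$ and every $x>0$. The first inequality
turns into an equality for independent centered entries when $r=\rho$
and $M$ has orthonormal rows. Hence it cannot be improved for any $k$
or $x$. The theorem also gives the sharp tail constant for $r\ne\rho$,
the sharp bound on $\E\|(MH)^+\|_F^2$ for $r>\rho$, and a tail bound in
terms of $\|M^+\|_F$ for $r=\rho$.

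Our results for real multipliers (Theorem \ref{threal}) are less
complete. For independent entries we replace $2.35\sqrt k\,\|M^+\|$ in
(\ref{eqold}) by $(\sum_{j\le k}\sigma_j(M)^{-2})^{1/2}$. Under
(\ref{eqhyp}) alone we replace it by $\sqrt{2/\pi}\,k\,\|M^+\|$, and we
do not know whether the order $\sqrt k$ can be restored there.

\subsection{Elimination with no pivoting under dependent multipliers}

Gaussian elimination with no pivoting ({\em GENP}) and its block version
need all leading blocks of the input to be well conditioned. Let $A$ be
a nonsingular $n\times n$ matrix. Summing (\ref{eqold}) over the leading
blocks of $AH$, as in \cite[Corollary 4.1]{PQ12}, bounds the norms of
their inverses by $O(n^{3/2}\delta^{-1})\|A^{-1}\|/\sigma$ with
probability $1-\delta$. Corollary \ref{cogenp} gives
$n\delta^{-1/2}\|A^{-1}\|/\sigma$. The better exponents are due to the
complex field. What is new is that they hold under (\ref{eqhyp}) alone.

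\subsection{Low-rank approximation and fast multipliers}

The same hypothesis supports randomized low-rank approximation with any
amount of oversampling, including none (Corollary \ref{colra}). Thus the
analysis of a complex Gaussian multiplier for either task reduces to
estimating its norm and minimizing one biquadratic form. In Section
\ref{sfast} we do this for a submatrix of a short sum of diagonally
scaled circulant matrices. Its entries have variance $1$, it satisfies
(\ref{eqhyp}) with $\sigma$ as close to $1$ as we wish, and it can be
multiplied by a vector in $O(n\log^9n)$ arithmetic operations.

\subsection{Related work}

For independent entries, Edelman \cite{E88} found the law of the
smallest singular value in the centered case, and Sankar, Spielman and
Teng \cite{SST06} allowed arbitrary means. Banks, Kulkarni, Mukherjee
and Srivastava \cite{BKMS21} obtained the optimal constants for
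arbitrary means from \'Sniady's comparison theorem \cite{S02}. These
works cover (\ref{eqnew}) for independent entries of equal variance and
remove the factor $2.35$ from (\ref{eqold}). Letwin and Polavarapu
\cite{LP26} identified the scale $\|M^{-1}\|_F$ for square products.
They allow independent centered entries that need not be Gaussian, and
their bound has unspecified constants and an exponentially small
additive term.

For dependent entries the closest work known to us is that of Nie
\cite{N22}. He proved an inverse polynomial lower bound on the smallest
singular value of a matrix with jointly Gaussian entries, assuming a
polynomial bound on its norm and a small ball estimate for every
bilinear form. The idea of testing only bilinear forms is his. Under our
variance version of this hypothesis we dispense with the norm and, over
$\C$, find the exact extremal law. Condition (\ref{eqhyp}) is also the
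lower half of the flatness condition of \cite{AEK19}.

Gaussian and circulant multipliers for GENP were studied further in
\cite{PQY15} and \cite{PZ17}. Urschel \cite{U26} determined the growth
exponent for Haar orthogonal multipliers. Chenakkod, Derezi\'nski, Dong
and Rudelson \cite{CDDR26} built a particular additive perturbation with
dependent entries that yields a condition number of order $n$. It uses
much less randomness than our example, but its dependence on the failure
probability is weaker.

Estimating condition numbers through volumes of tubes around varieties
was developed by Demmel \cite{D88}. On such volumes see \cite{G04},
\cite{L15}, \cite[Theorem 5.5]{AK18} and, for Gaussian lower bounds,
\cite{K17}. Our proof uses the known fact that a partial Bergman kernel
is exponentially small near the set where its functions vanish
\cite{RS17}. Part (i) of Lemma \ref{letube} can be viewed as a measure
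counterpart of the complex polynomial plank theorems of \cite{GKP22}. We
credit other borrowed devices where we use them.

\subsection{Organization of the paper}

Section \ref{sdef} contains definitions and standard facts. In Section
\ref{sgauss} we estimate the inverses of Gaussian matrices with
dependent entries. In Section \ref{sprod} we pass to randomized products
and GENP, and in Section \ref{slra} to low-rank approximation. Section
\ref{sfast}, on fast multipliers, can be read right after Section
\ref{sdef}. Section \ref{sconcl} lists open questions.


\section{Definitions and auxiliary results}\label{sdef}

\subsection{Matrices, norms and singular values}

$A^*$ and $A^+$ denote the Hermitian transpose and the Moore--Penrose
inverse of a matrix $A$. We write $\|A\|$ and $\|A\|_F$ for its spectral
and Frobenius norms and $\sigma_j(A)$ for its $j$th largest singular
value. Passing to a submatrix does not increase $\sigma_j$. If
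$\rank A=\rho$, then $\|A^+\|=1/\sigma_\rho(A)$, and $A$ has a {\em
compact SVD} $S\Sigma T^*$, where $S^*S=T^*T=I_\rho$ and
$\Sigma=\diag(\sigma_j(A))_{j=1}^\rho$. The leading $k\times k$ block of
$A$ is $A^{(k)}$.

\subsection{Gaussian matrices and their least deviation}

A {\em standard} Gaussian vector or matrix has independent entries with
the density $(2\pi)^{-1/2}e^{-z^2/2}$ over $\R$ and
$\pi^{-1}e^{-|z|^2}$ over $\C$.

\begin{definition}\label{defg}
Let $\mathbb K$ be $\R$ or $\C$. A {\em Gaussian matrix} over
$\mathbb K$ is a matrix
$$H=H(g)=H_0+g_1H_1+\dots+g_NH_N,$$
where $H_0,\dots,H_N$ are fixed matrices over $\mathbb K$ and $g$ is a
standard Gaussian vector in $\mathbb K^N$. Its {\em least deviation} is
$$s(H)=\min_{\|u\|=\|v\|=1}\Big(\sum_{i=1}^N|u^*H_iv|^2\Big)^{1/2},$$
where $u$ and $v$ have entries in $\mathbb K$.
\end{definition}

Thus our complex Gaussian matrices are circularly symmetric about their
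means, and (\ref{eqhyp}) says that $s(H)\ge\sigma$. Independent entries
of variance $\sigma^2$ give $s(H)=\sigma$. The next fact is immediate
from the definition.

\begin{fact}\label{fas}
We have $s(H^T)=s(H)$. If $U$ and $V$ have orthonormal columns, then
$s(U^*HV)\ge s(H)$. The covariance matrix of the vector $Hv$ is at least
$s(H)^2\|v\|^2I$. In particular the affine map $g\mapsto H(g)v$ is
surjective if $s(H)>0$ and $v\ne0$.
\end{fact}

\subsection{Gaussian norms of entire functions}

For $\lambda>0$ and an entire function $f$ on $\C^N$ write
$$\|f\|_\lambda^2=(\lambda/\pi)^N\int_{\C^N}|f(z)|^2e^{-\lambda\|z\|^2}dz .$$
The functions of finite norm form the Fock space. The monomials
$(\lambda^{|\alpha|}/\alpha!)^{1/2}z^\alpha$ are an orthonormal basis of
it. For $w\in\C^N$ the {\em shift}
$f_w(\zeta)=f(w+\zeta)\exp(-\lambda w^*\zeta-\lambda\|w\|^2/2)$ is
entire and satisfies
\begin{equation}\label{eqshift}
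|f_w(\zeta)|^2e^{-\lambda\|\zeta\|^2}=|f(w+\zeta)|^2e^{-\lambda\|w+\zeta\|^2},
\qquad \|f_w\|_\lambda=\|f\|_\lambda .
\end{equation}
We need two classical consequences.

\begin{fact}\label{fapoi}
If $\|f\|_\lambda=1$ and $f$ vanishes at $w$ to order at least $j\ge0$,
then
$$|f(z)|^2e^{-\lambda\|z\|^2}\le e^{-\mu}\sum_{l\ge j}\mu^l/l!,
\qquad\mu=\lambda\|z-w\|^2 .$$
\end{fact}

\begin{proof}
By (\ref{eqshift}) we can take $w=0$. Expand $f$ in the orthonormal
monomials of degrees at least $j$ and apply the Cauchy--Schwarz
inequality.
\end{proof}

\begin{fact}\label{fadisc}
Let $f$ be a polynomial in one variable, $\zeta$ a standard complex
Gaussian variable, and $\Delta$ a disc of radius at most $\eps$. Then
$$\E\big[|f(\zeta)|^2\,{\bf 1}\{\zeta\in\Delta\}\big]
\le(1-e^{-\eps^2})\,\E|f(\zeta)|^2 .$$
\end{fact}

\begin{proof}
By (\ref{eqshift}) it suffices to treat a function of finite norm
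$\|f\|_1$ and the disc $|\zeta|<\eps$. The monomials remain orthogonal
on this disc. It carries the fraction
$\int_0^{\eps^2}t^le^{-t}dt/l!=1-e^{-\eps^2}\sum_{i\le l}\eps^{2i}/i!$
of the squared norm of $\zeta^l$, and this fraction is largest for
$l=0$.
\end{proof}


\section{Ranks and conditioning of Gaussian matrices with dependent
entries}\label{sgauss}

\subsection{The set of rank deficiency}

In this subsection $X=X_0+\sum_ig_iX_i$ is an $m\times k$ Gaussian
matrix with $m\ge k$. We write
$$q=m-k+1,\qquad Z(X)=\{g:\ \rank X(g)<k\}.$$
The degree of an algebraic set of pure dimension is the sum of the
degrees of its irreducible components.

\begin{lemma}\label{lerank}
If $s(X)>0$, then $X$ has full rank with probability $1$. Over $\C$
every component of $Z(X)$ has codimension $q$, and
$\deg Z(X)\le\binom mq$.
\end{lemma}

\begin{proof}
By Fact \ref{fas}, for every point $v$ of the projective space of
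dimension $k-1$ the equation $X(g)v=0$ defines an affine space of
dimension $N-m$. Hence $\dim Z(X)\le N-m+k-1=N-q<N$ over either field.

Over $\C$ the rank deficient $m\times k$ matrices form an irreducible
variety of codimension $q$ and degree $\binom m{k-1}=\binom mq$
\cite[Proposition 12.2 and Example 19.10]{H92}. Its preimage under an
affine map is a cylinder over an affine section of it. The components of
this preimage have codimension at most $q$, and by B\'ezout's inequality
their degrees sum to at most $\binom mq$.
\end{proof}

The next lemma shows that an ill conditioned value of $X$ can be made
rank deficient by a small change of the parameters. Its proof is the
usual variational argument of Ekeland.

\begin{lemma}\label{ledist}
If $s(X)\ge1$, then $\dist(g,Z(X))\le\sigma_k(X(g))$ for every $g$.
\end{lemma}

\begin{proof}
Write $f(h)=\sigma_k(X(h))$, fix $0<c<1$, and let $h$ minimize the
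continuous coercive function $f(h)+c\|h-g\|$. Suppose that $f(h)>0$, and
take unit vectors $u$ and $v$ with $X(h)v=f(h)u$. Since $s(X)\ge1$,
there is a unit vector $e$ such that $\sum_ie_iu^*X_iv$ is real and at
most $-1$. For small $t>0$ we obtain
$$f(h+te)\le\|X(h+te)v\|\le f(h)-t+O(t^2),$$
whereas the term $c\|h-g\|$ grows by at most $ct$. This contradicts the
choice of $h$. Hence $h\in Z(X)$, and comparison with the point $g$
gives $c\|h-g\|\le f(g)$. Let $c\to1$.
\end{proof}

\subsection{Gaussian measure of the neighborhoods of complex varieties}

We need bounds on the measure of a tube that lose nothing with the
number $N$ of parameters. We obtain them by counting polynomials. Those
that vanish to a high order on a variety have almost no weighted mass in
a tube around it. Since there are many of them, the complement of the
tube must be large.

\begin{lemma}\label{letube}
Let $g$ be a standard Gaussian vector in $\C^N$.

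(i) Let $Z_1,\dots,Z_b$ be the zero sets of nonzero polynomials
$p_1,\dots,p_b$ of degrees at most $k_1,\dots,k_b$, and let
$\eps_1,\dots,\eps_b>0$. Then
$$\Pb\{\dist(g,Z_i)\ge\eps_i\hbox{ for all }i\}
\ge\exp\Big(-\sum_{i=1}^bk_i\eps_i^2\Big).$$

(ii) If an algebraic set $Z$ has pure codimension $q\ge1$ and degree
$D$, then $\Pb\{\dist(g,Z)<\eps\}\le D\eps^{2q}/q!$ for all $\eps>0$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$ and write $\theta=\lambda/(\lambda+1)$. Let $\mathcal I$
be a linear space of polynomials, and let $h(l)$ be the dimension of its
subspace of polynomials of degrees at most $l$. Orthogonalize in the
order of increasing degree. This gives a basis $f_1,f_2,\dots$ of
$\mathcal I$, orthonormal for $\|\cdot\|_\lambda$, in which exactly
$h(l)$ members have degrees at most $l$. Define
$$B_\lambda(z)=e^{-\lambda\|z\|^2}\sum_a|f_a(z)|^2 .$$

A partial sum of $\sum_a|f_a(z)|^2$ equals the maximum of $|f(z)|^2$
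over the unit vectors $f$ in the span of the polynomials involved.
Therefore Fact \ref{fapoi} gives $B_\lambda\le1$. If all members of
$\mathcal I$ vanish at $w$ to order at least $j$, it also gives
\begin{equation}\label{equp}
B_\lambda(z)\le\Pb\{\hbox{a Poisson variable with mean }
\lambda\|z-w\|^2\hbox{ is at least }j\}.
\end{equation}
For $j=\lceil\lambda\eps^2\rceil$ and $\|z-w\|<\eps$ the right side
tends to $0$ as $\lambda\to\infty$.

Next we bound the mean of $B_\lambda$ from below. For a monomial $f$ of
degree $l$, scaling the variable shows that
$$\E\big[|f(g)|^2e^{-\lambda\|g\|^2}\big]
=(1-\theta)^N\theta^l\|f\|_\lambda^2 .$$
Monomials are orthogonal for every radial weight. Hence for any
polynomial $f$ the left side is at least
$(1-\theta)^N\theta^{\deg f}\|f\|^2_\lambda$. Summing over the basis we
obtain
\begin{equation}\label{eqlow}
\E B_\lambda(g)\ge(1-\theta)^N\sum_a\theta^{\deg f_a}
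=(1-\theta)^{N+1}\sum_{l\ge0}h(l)\theta^l .
\end{equation}
We will use the identity
$\sum_{l\ge0}\binom{l+d}d\theta^l=(1-\theta)^{-d-1}$.

To prove (i), let $\mathcal I$ consist of the multiples of
$Q=\prod_ip_i^{j_i}$, where $j_i=\lceil\lambda\eps_i^2\rceil$. Then
$h(l+\deg Q)=\binom{l+N}N$ for $l\ge0$, and (\ref{eqlow}) yields
$$\E B_\lambda(g)\ge\theta^{\deg Q}\ge(1+1/\lambda)^{-\sum_ik_ij_i}
\longrightarrow\exp\Big(-\sum_ik_i\eps_i^2\Big)
\quad\hbox{as }\lambda\to\infty .$$
By (\ref{equp}), $B_\lambda(z)\to0$ whenever $\dist(z,Z_i)<\eps_i$ for
some $i$. Since $0\le B_\lambda\le1$, dominated convergence shows that
$\limsup_\lambda\E B_\lambda(g)$ is at most the probability in (i).

To prove (ii), let $\mathcal I$ consist of the polynomials that vanish
to order at least $j=\lceil\lambda\eps^2\rceil$ at every point of $Z$.
Let $Y$ be a component of $Z$, and write $d=N-q$. Choose linear
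coordinates $(x,y)\in\C^d\times\C^q$ in which $Y$ is a graph
$y=\phi(x)$ near one of its smooth points. Suppose that the
$\binom{j+q-1}q$ derivatives $\partial_y^\alpha f$, $|\alpha|<j$, vanish
on $Y$. Taylor's formula in $y-\phi(x)$ shows that $f$ vanishes to order
at least $j$ at all points of this graph. By irreducibility the same
holds on the whole of $Y$.

The restrictions to $Y$ of the polynomials of degrees at most $l$ form a
space of dimension $(\deg Y+o(1))\binom{l+d}d$ as $l\to\infty$; this is
the definition of the degree through the Hilbert polynomial. Counting
the linear conditions over all components, we find that
$$\binom{l+N}N-h(l)\le\binom{j+q-1}q\,D_l\,\binom{l+d}d,$$
where $D_l\to D$ and $D_l$ does not depend on $j$. Now (\ref{eqlow})
implies that
$$1-\E B_\lambda(g)\le\Big[(1-\theta)^q\binom{j+q-1}q\Big]
\Big[(1-\theta)^{d+1}\sum_{l\ge0}D_l\binom{l+d}d\theta^l\Big].$$
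As $\lambda\to\infty$, the two factors tend to $\eps^{2q}/q!$ and $D$,
respectively. We conclude by (\ref{equp}) and dominated convergence, as
in part (i).
\end{proof}

\subsection{The smallest singular value}

A standard complex Gaussian $k\times k$ matrix $G$ satisfies
\begin{equation}\label{eqedel}
\Pb\{\sigma_k(G)\ge\eps\}=e^{-k\eps^2}
\end{equation}
by \cite{E88}. Part (i) of the next theorem thus says that any family of
complex Gaussian matrices with least deviations at least $1$, however
correlated, does at least as well as a family of independent standard
ones.

\begin{theorem}\label{thsv}
(i) Let $W_1,\dots,W_b$ be square complex Gaussian matrices of orders
$k_1,\dots,k_b$, all defined by the same vector $g$. Suppose that
$s(W_i)\ge1$ and $\eps_i>0$ for all $i$. Then
$$\Pb\{\sigma_{k_i}(W_i)\ge\eps_i\hbox{ for all }i\}
\ge\prod_{i=1}^be^{-k_i\eps_i^2}.$$

(ii) Let $X$ be a complex Gaussian matrix of size $m\times k$ or
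$k\times m$, where $m\ge k$. Suppose that $s(X)\ge1$, and write
$q=m-k+1$. Then
$$\Pb\{\sigma_k(X)<\eps\}\le\binom mq\frac{\eps^{2q}}{q!}.$$
\end{theorem}

\begin{proof}
The polynomial $\det W_i(g)$ has degree at most $k_i$ and is nonzero by
Lemma \ref{lerank}. So part (i) follows from Lemmas \ref{ledist} and
\ref{letube}(i). For part (ii) transpose $X$ if necessary and combine
Lemmas \ref{lerank}, \ref{ledist} and \ref{letube}(ii).
\end{proof}

\subsection{The inverse in a fixed direction}

For independent entries one estimates a column of the inverse by
conditioning on all rows but one. In our class these rows can determine
the whole matrix. We condition only on one vector in their null space.
This multiplies the Gaussian density by a sum of squared moduli of
polynomials, and Fact \ref{fadisc} shows that such a weight does no
harm.

\begin{theorem}\label{thdir}
Let $X$ be a complex Gaussian $k\times(k+p)$ matrix with $s(X)\ge1$, and
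let $a\in\C^k$ be a fixed unit vector.

(i) If $p=0$, then $\Pb\{\|X^{-1}a\|>x\}\le1-e^{-1/x^2}$ for all $x>0$.

(ii) If $p\ge1$, then $\E\|X^+a\|^2\le1/p$.
\end{theorem}

\begin{proof}
By Fact \ref{fas} we can assume that $a$ is the first coordinate vector.
Let $\xi$ be the first row of $X$, and let $Y$ consist of the other
rows. With probability $1$ the space $\ker Y$ has dimension $p+1$, and
the functional $v\mapsto\xi v$ has norm $1/\|X^+a\|$ on it.

For $v\ne0$ the Gaussian vector $Yv$ is nondegenerate. Let $\varphi(v)$
be its density at the origin. For every measurable $\Phi\ge0$ we have
the Kac--Rice identity
\begin{equation}\label{eqkr}
\E\int_{\ker Y}\Phi(g,v)\,dv=\int_{\C^{k+p}}\varphi(v)\,
\E\big[\det(YY^*)\,\Phi(g,v)\ \big|\ Yv=0\big]\,dv .
\end{equation}
Indeed, the measure $\delta(Y(g)v)\,dg\,dv$ is well defined on the
manifold $\{(g,v):v\ne0,\ Y(g)v=0\}$. Integrate the function
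$\pi^{-N}e^{-\|g\|^2}\det(YY^*)\Phi$ against it by the coarea formula.
Integrating first in $g$ gives the right side. Integrating first in $v$
gives the left side, because the real normal Jacobian of $v\mapsto Yv$
is $\det(YY^*)$ and the integrand vanishes where $Y$ is rank deficient.
For $k=1$ the identity is trivial, with $\varphi=\det(YY^*)=1$.

Fix $v\ne0$. Given $Yv=0$, the vector $g$ is standard Gaussian on a
complex affine space. The conditional variance of $\xi v/\|v\|$ is
$$\tau^2=\min_c\Var(\xi v-c^*Yv)/\|v\|^2\ge1$$
by Fact \ref{fas}. So we can choose independent standard Gaussian
coordinates $(\zeta,\zeta')$ on this space in which
$\xi v/\|v\|=\mu+\tau\zeta$ for a constant $\mu$. The event
$|\xi v|<\eps\|v\|$ means that $\zeta$ lies in a fixed disc of radius at
most $\eps$. By the Cauchy--Binet formula, $\det(YY^*)$ is a sum of
squared moduli of polynomials in $(\zeta,\zeta')$. Apply Fact
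\ref{fadisc} for every fixed $\zeta'$ and obtain
$$\E\big[\det(YY^*)\,{\bf 1}\{|\xi v|<\eps\|v\|\}\ \big|\ Yv=0\big]
\le(1-e^{-\eps^2})\,\E\big[\det(YY^*)\ \big|\ Yv=0\big].$$

Multiply this inequality by $\varphi(v)\pi^{-p-1}e^{-\|v\|^2}$,
integrate in $v$, and apply (\ref{eqkr}) to both sides. The result is
$\Pb\{|\xi v|<\eps\|v\|\}\le1-e^{-\eps^2}$, where $v$, given $g$, is a
standard Gaussian vector of $\ker Y$. Equivalently,
\begin{equation}\label{eqbeta}
\Pb\{\beta<\eps^2\|X^+a\|^2\}\le1-e^{-\eps^2},
\end{equation}
where $\beta$ is independent of $X$ and is the squared modulus of one
coordinate of a uniformly distributed unit vector in $\C^{p+1}$.

For $p=0$ we have $\beta=1$, which proves (i). For $p\ge1$ we have
$\Pb\{\beta<t\}=1-(1-t)^p$ on $[0,1]$. Divide (\ref{eqbeta}) by
$\eps^2$, let $\eps\to0$, and deduce (ii) from Fatou's lemma.
\end{proof}


\section{Conditioning of randomized products and of their leading
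blocks}\label{sprod}

\subsection{Complex multipliers}

We can now prove our main result. Transposition extends it, and all the
results below, to multiplication on the left.

\begin{theorem}\label{thmain}
Let $M$ be a fixed real or complex $m\times n$ matrix of rank
$\rho\ge1$. Let $H$ be a complex Gaussian $n\times r$ matrix with any
mean and any covariance such that $s(H)\ge\sigma>0$. Write
$k=\min\{r,\rho\}$ and $q=|r-\rho|+1$. Then $\rank(MH)=k$ with
probability $1$, and for all $x>0$
\begin{align}
\Pb\{\|(MH)^+\|>x\sqrt k\,\|M^+\|/\sigma\}&\le1-e^{-1/x^2},\label{eqm1}\\
\Pb\{\|(MH)^+\|>x\,\|M^+\|/\sigma\}&\le\binom{k+q-1}q\frac{x^{-2q}}{q!}.
\label{eqm2}
\end{align}
Furthermore
\begin{align}
\Pb\{\|(MH)^+\|_F>x\,\|M^+\|_F/\sigma\}&\le e/x^2
&&\hbox{if }r=\rho,\label{eqm3}\\
\E\|(MH)^+\|_F^2&\le\frac{\|M^+\|_F^2}{(r-\rho)\sigma^2}
&&\hbox{if }r>\rho.\label{eqm4}
\end{align}
\end{theorem}

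\begin{proof}
Let $M=S\Sigma T^*$ be a compact SVD and write $X=T^*H/\sigma$. This is
a $\rho\times r$ Gaussian matrix with $s(X)\ge1$, and so it has rank $k$
with probability $1$. We have
$$\sigma_k(MH)=\sigma\,\sigma_k(\Sigma X)\ge\sigma\,\sigma_k(X)/\|M^+\|,
\qquad\sigma_k(X)\ge\sigma_k(X^{(k)}).$$
Hence (\ref{eqm1}) follows from Theorem \ref{thsv}(i) applied to
$X^{(k)}$, and (\ref{eqm2}) from Theorem \ref{thsv}(ii) applied to $X$.

For $r\ge\rho$ we have $(MH)^+=\sigma^{-1}X^+\Sigma^{-1}S^*$. Applying
Theorem \ref{thdir}(ii) to each column of $\Sigma^{-1}$ gives
(\ref{eqm4}).

For (\ref{eqm3}) we follow \cite{SST06} in testing the inverse on an
independent standard Gaussian vector $b\in\C^k$. For a fixed matrix
$W\ne0$ the variable $\|Wb\|^2$ is a positive combination of independent
exponential variables. It therefore has a log-concave density. By
Gr\"unbaum's inequality \cite[Lemma 5.4]{LV07} such a variable is at
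least its mean, here $\|W\|_F^2$, with probability at least $1/e$.
Together with Theorem \ref{thdir}(i), applied for fixed $b$, this gives
$$e^{-1}\,\Pb\{\|X^{-1}\Sigma^{-1}\|_F>t\}
\le\Pb\{\|X^{-1}\Sigma^{-1}b\|>t\}
\le\frac{\E\|\Sigma^{-1}b\|^2}{t^2}=\frac{\|M^+\|_F^2}{t^2}.$$
Take $t=x\|M^+\|_F$.
\end{proof}

\begin{remark}\label{resharp}
Let $H/\sigma$ be standard. Then (\ref{eqm4}) is an equality for every
$M$, by the formula for the mean of an inverse complex Wishart matrix.
Suppose also that $M$ has orthonormal rows. For $r=\rho$ the bound
(\ref{eqm1}) is then an equality by (\ref{eqedel}). For every $r$ the
ratio of the two sides of (\ref{eqm2}) tends to $1$ as $x\to\infty$,
because the density of the smallest Wishart eigenvalue is asymptotic to
$\binom{k+q-1}qt^{q-1}/(q-1)!$ as $t\to0$.
\end{remark}

\begin{remark}
The hypothesis is the weakest possible in the following sense. Fix a
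covariance. Then $\Pb\{\sigma_k(U^*HV)\ge\sigma\eps\}\ge e^{-k\eps^2}$
holds for all means, all $k$ and $\eps$, and all $U$ and $V$ with $k$
orthonormal columns if and only if $s(H)\ge\sigma$. Sufficiency is
Theorem \ref{thsv}(i). Necessity is the case of $k=1$ and mean zero.
\end{remark}

Theorem \ref{thsv}(i) controls all leading blocks at once. The second
bound below, on the growth in GENP and in block elimination, does not
depend on the condition number of the input.

\begin{corollary}\label{cogenp}
Let $A$ be a nonsingular $n\times n$ matrix, let $H$ be a complex
Gaussian $n\times n$ matrix with $s(H)\ge\sigma>0$, and let $x>0$. With
probability at least $e^{-1/x^2}$, all the blocks $(AH)^{(k)}$ and their
Schur complements $C_k$ in $AH$ satisfy
$$\|((AH)^{(k)})^{-1}\|\le xn\|A^{-1}\|/\sigma,\qquad
\|C_k\|\le(1+xn\|H\|/\sigma)\,\|AH\| .$$
\end{corollary}

\begin{proof}
Write the first $k$ rows of $A$ as $R_kQ_k$, where $Q_k$ has $k$
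orthonormal rows. Then $\|R_k^{-1}\|\le\|A^{-1}\|$. Partition
$Q_kH=(W_k~|~W_k')$ with $W_k$ of order $k$, so that $s(W_k)\ge\sigma$.
Apply Theorem \ref{thsv}(i) to the matrices $W_k/\sigma$ with
$\eps_k=1/(xn)$. Since $\sum_{k\le n}k\le n^2$, with probability at
least $e^{-1/x^2}$ we have $\|W_k^{-1}\|\le xn/\sigma$ for all $k$. It
remains to note that
$$(AH)^{(k)}=R_kW_k,\qquad
C_k=(O~|~I_{n-k})\,AH\begin{pmatrix}-W_k^{-1}W_k'\\I_{n-k}\end{pmatrix}.
\qedhere$$
\end{proof}

\subsection{Real multipliers}

Over $\R$ we use a different argument. It adapts the rotation device by
which Kane \cite{K11} bounded the Gaussian surface area of polynomial
threshold functions.

Let $X=X_0+\sum_ig_iX_i$ be a real Gaussian $k\times k$ matrix with
$s(X)>0$. The function $f(g)=\sigma_k(X(g))$ is Lipschitz, and at almost
every point it is positive and differentiable. At such a point choose
unit vectors with $X(g)v=f(g)u$. The function $h\mapsto\|X(h)v\|$
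majorizes $f$ and agrees with it at $g$. Consequently
\begin{equation}\label{eqgrad}
\nabla f(g)=(u^TX_iv)_{i=1}^N .
\end{equation}

\begin{lemma}\label{lereal}
Let $P$ be the orthogonal projector onto a subspace $\mathcal L$ of
$\R^N$ such that $\rank(\sum_ie_iX_i)\le d$ for all $e\in\mathcal L$.
Then for $\eps>0$
$$\E\big[{\bf 1}\{f\le\eps\}\,\|P\nabla f\|\big]\le\sqrt{2/\pi}\,d\,\eps .$$
\end{lemma}

\begin{proof}
Let $g'$ and $g''$ be standard Gaussian vectors of $\mathcal L$, and
$g^\perp$ one of $\mathcal L^\perp$, all independent. Write
$g(\omega)=g^\perp+g'\cos\omega+g''\sin\omega$ and
$\psi(\omega)=f(g(\omega))$. If $\psi(\omega)=t>0$, then
$$\det\begin{pmatrix}-tI&X(g(\omega))\\X(g(\omega))^T&-tI\end{pmatrix}=0 .$$
The part of this matrix that depends on $\omega$ has rank at most $2d$.
Expansion in the minors of that part shows that the determinant is a
trigonometric polynomial of degree at most $2d$. It is nonzero unless
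$t$ is a singular value of $X(g(0))$. Thus $\psi$ takes almost every
positive value at most $4d$ times in a period, and the area formula
gives
$$\int_0^{2\pi}{\bf 1}\{\psi\le\eps\}\,|\psi'|\,d\omega\le4d\eps .$$
For each $\omega$, the vectors $g(\omega)$ and $dg/d\omega$ are
independent standard Gaussian vectors of $\R^N$ and $\mathcal L$,
respectively. So the mean of the left side equals
$2\pi\sqrt{2/\pi}\;\E[{\bf 1}\{f\le\eps\}\|P\nabla f\|]$.
\end{proof}

Part (ii) of the next theorem contains (\ref{eqold}).

\begin{theorem}\label{threal}
Let $M$ be a fixed real $m\times n$ matrix of rank $\rho\ge1$, let $H$
be a real Gaussian $n\times r$ matrix with any mean, and let
$k=\min\{r,\rho\}$ and $x>0$.

(i) If $s(H)\ge\sigma>0$, then
$\Pb\{\|(MH)^+\|\ge x\sqrt{2/\pi}\,k\,\|M^+\|/\sigma\}\le1/x$.

(ii) If the entries of $H$ are independent with variance $\sigma^2$,
then
$$\Pb\Big\{\|(MH)^+\|\ge\frac x\sigma
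\Big(\sum_{j=1}^k\sigma_j(M)^{-2}\Big)^{1/2}\Big\}\le\frac1x .$$
\end{theorem}

\begin{proof}
Let $M=S\Sigma T^T$ be a compact SVD, $D=\Sigma^{(k)}$ and
$W=(T^TH)^{(k)}/\sigma$. Then $s(W)\ge1$ and
$$\sigma_k(MH)\ge\sigma\,\sigma_k(DW)\ge\sigma\,\sigma_k(W)/\|M^+\|.$$

For (i) apply Lemma \ref{lereal} to $X=W$, $\mathcal L=\R^N$ and $d=k$.
By (\ref{eqgrad}) we have $\|\nabla f\|\ge1$, and hence
$\Pb\{\sigma_k(W)\le\eps\}\le\sqrt{2/\pi}\,k\eps$.

For (ii) let $X=DW$ and take the entries of the standard Gaussian matrix
$W-\E W$ as the parameters. Then $\nabla f=Duv^T$. Apply Lemma
\ref{lereal} to $\mathcal L=\{ab^T:b\in\R^k\}$ and $d=1$, for a fixed
vector $a\ne0$. This gives
$$\E\big[{\bf 1}\{f\le\eps\}\,|a^TDu|\big]\le\sqrt{2/\pi}\,\eps\,\|a\| .$$
Substitute $a=D^{-1}y$ and average over an independent standard Gaussian
vector $y$. Since $\E|y^Tu|=\sqrt{2/\pi}$ for every unit vector $u$, we
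obtain $\Pb\{f\le\eps\}\le\eps\,\E\|D^{-1}y\|\le\eps\|D^{-1}\|_F$.
\end{proof}


\section{Low-rank approximation}\label{slra}

Let the columns of $T_\rho$ be $\rho$ leading right singular vectors of
an $m\times n$ matrix $A$, and let $P$ be the orthogonal projector onto
the range of $AH$. If $T_\rho^*H$ has rank $\rho$, then
\cite[Theorem 9.1]{HMT11} implies the deterministic bound
\begin{equation}\label{eqhmt}
\|A-PA\|\le\big(1+\|H\|\,\|(T_\rho^*H)^+\|\big)\,\sigma_{\rho+1}(A).
\end{equation}
Theorem \ref{thmain} turns it into an error estimate for any
oversampling $p\ge0$.

\begin{corollary}\label{colra}
Let $1\le\rho<\min\{m,n\}$, $p\ge0$ and $x\ge1$. Let $H$ be a complex
Gaussian $n\times(\rho+p)$ matrix with $s(H)\ge\sigma>0$. With
probability at least $1-x^{-2(p+1)}$,
$$\|A-PA\|\le\Big(1+\frac{ex\sqrt{\rho+p}}{p+1}\cdot\frac{\|H\|}\sigma\Big)
\sigma_{\rho+1}(A).$$
\end{corollary}

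\begin{proof}
Apply (\ref{eqm2}) to $M=T_\rho^*$, so that $q=p+1$. Then use the bound
$\binom{\rho+p}q/q!\le(e^2(\rho+p)/q^2)^q$ and (\ref{eqhmt}).
\end{proof}


\section{Fast multipliers with nearly maximal least deviation}\label{sfast}

If the entries of $H$ have variance $1$, then $s(H)\le1$. A Gaussian
Toeplitz matrix of order $n$ is far from this limit. Its variances are
squared norms of products of polynomials, and the pair $(1\pm z)^{n-1}$
shows that $s(H)^2\le1/\binom{2n-2}{n-1}$. So our theorems say nothing
useful about a single Toeplitz multiplier. Next we approach the limit
with polylogarithmically many circulants. Like the embeddings of
$\ell_2$ into $\ell_1$ in \cite{I07}, the construction combines an
uncertainty principle with an expanding graph.

We use two published results, in which $c$ and $C$ are positive absolute
constants.

\begin{fact}\label{farip} \cite[Theorem 12.31]{FR13}.
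Let $\widetilde F$ consist of $l$ rows of the unitary Fourier matrix of
order $\nu$, drawn uniformly and independently, and let
$t\le cl/\ln^4\nu$. With probability at least $1-\nu^{-\ln^3\nu}$ we
have $\|\widetilde Fz\|^2\le\frac{3l}{2\nu}\|z\|^2$ for all vectors $z$
with at most $t$ nonzero entries.
\end{fact}

\begin{fact}\label{fabvh} \cite[Theorem 3.1]{BH16}.
Let a real $\nu\times\nu$ matrix $S$ have independent standard Gaussian
entries at fixed positions, at most $d$ in each row and column, and
zeros elsewhere. Then $\E\|S\|\le C(\sqrt d+\sqrt{\ln\nu})$.
\end{fact}

\begin{theorem}\label{thfast}
For every $0<\eta<1$ there is a constant $C_\eta$ such that for every
$n\ge2$ some centered complex Gaussian $n\times n$ matrix $H$ has the
following properties.

(i) All entries of $H$ have variance $1$, and $s(H)^2\ge1-\eta$.

(ii) $H$ depends on at most $C_\eta n\ln^9n$ Gaussian parameters, and
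$H$ and $H^T$ can be multiplied by a vector in at most $C_\eta n\ln^9n$
arithmetic operations.

(iii) $\Pb\{\|H\|>C_\eta\sqrt n\}\le1/n$.
\end{theorem}

\begin{proof}
We can assume that $n$ is large in terms of $\eta$, since otherwise a
standard Gaussian matrix will do. Write $\delta=\eta/3$, and let $\nu$
be the power of $2$ with $3n/\delta\le\nu<6n/\delta$. Apply Fact
\ref{farip} with $l=2n$ and $t=\lfloor 2cn/\ln^4\nu\rfloor$. The mean
number of repeated rows is at most $2n^2/\nu\le n/4$. Hence with
positive probability the bound of Fact \ref{farip} holds and at least
$n$ of the rows are distinct. Fix $n$ such rows. They form an
$n\times\nu$ matrix $B$ with $BB^*=I_n$, and any $t$ columns of $B$ form
a matrix of squared norm at most $3n/\nu\le\delta$.

Next fix distinct residues $a_1,\dots,a_d$ modulo $\nu$ such that
\begin{equation}\label{eqbias}
\Big|\frac1d\sum_{l=1}^d\exp(2\pi\sqrt{-1}\,ja_l/\nu)\Big|\le\frac t\nu,
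\qquad j=1,\dots,\nu-1 .
\end{equation}
By Hoeffding's inequality and the union bound, independent uniform
residues satisfy (\ref{eqbias}) with probability at least $3/4$ for some
$d\ge\ln\nu$ of order $(\nu/t)^2\ln\nu=O_\eta(\ln^9n)$. They are
distinct with probability at least $1-d^2/\nu$, so the choice is
possible.

With indices modulo $\nu$, coordinate vectors ${\bf e}_i$, and
independent standard complex Gaussian variables $g_{l,i}$, define
$$S=\sum_{l=1}^d\sum_{i=1}^{\nu}g_{l,i}\,{\bf e}_i{\bf e}_{i+a_l}^T,
\qquad H=\sqrt{\nu/d}\;BSB^* .$$
Multiplication by $H$ or $H^T$ takes two fast Fourier transforms and
$O(d\nu)$ further operations. This proves (ii).

For unit vectors $u$ and $v$ write $y_i=|(B^*u)_i|^2$ and
$z_i=|(B^*v)_i|^2$. Then $\sum_iy_i=\sum_iz_i=1$ and
$$\Var(u^*Hv)=\frac\nu d\sum_{l=1}^d\sum_{i=1}^\nu y_iz_{i+a_l}.$$
For coordinate vectors $u$ and $v$ all $y_i$ and $z_i$ equal $1/\nu$,
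and so the variance is $1$. In general, replace the $t$ largest entries
of $y$ by zeros and call the result $y'$. The removed entries sum to at
most $\delta$. Thus $\sum_iy_i'\ge1-\delta$ and
$\max_iy'_i\le\delta/t$, whence $\|y'\|^2\le\delta/t$. Define $z'$
likewise. Replacing $y$ and $z$ by $y'$ and $z'$ does not increase the
double sum. Expand the new sum in the Fourier basis, separate the zero
frequency, and apply (\ref{eqbias}) and Parseval's identity to the rest.
We obtain
$$\Var(u^*Hv)\ge(1-\delta)^2-\frac t\nu\cdot\nu\,\|y'\|\,\|z'\|
\ge1-3\delta,$$
which proves (i).

Finally, Fact \ref{fabvh} applied to the real and imaginary parts of $S$
gives $\E\|S\|=O(\sqrt d)$. The norm $\|S\|$ is a $1$-Lipschitz function
of the parameters. By Gaussian concentration it exceeds its mean by
$\sqrt{2d}$ with probability at most $e^{-d}\le1/n$. Since
$\|H\|\le\sqrt{\nu/d}\,\|S\|$, part (iii) follows.
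\end{proof}

\begin{remark}
Conjugation by the Fourier matrix interchanges diagonal and circulant
matrices. So $H$ is a principal submatrix of a sum of $d$ Gaussian
circulants, each multiplied by a fixed diagonal matrix. The rows of $B$
and the residues $a_l$ come from a probabilistic argument, but once
fixed they serve all inputs. The first $r$ columns of $H$ satisfy all
bounds of Theorem \ref{thmain} with $\sigma^2=1-\eta$, for every $r$ and
every $x$, with no additive term in the failure probability. The
exponent $9$ is not optimized, and we make no claim of practical speed.
\end{remark}


\section{Conclusions}\label{sconcl}

A lower bound on the variances of the bilinear forms of a complex
Gaussian multiplier suffices to bound the inverses of randomized
products. The bounds are those known for independent entries, with the
same constants in (\ref{eqm1}), (\ref{eqm2}) and (\ref{eqm4}). They
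support GENP, block elimination and low-rank approximation, and they
apply to multipliers of nearly linear cost.

We leave three questions open. Can the factor $k$ in Theorem
\ref{threal}(i) be reduced to $O(\sqrt k)$? For $r=\rho$, does
(\ref{eqm1}) remain true with $\|M^+\|_F$ in place of
$\sqrt k\,\|M^+\|$? The bound (\ref{eqm3}) gives this only up to a
constant factor. Finally, is there an explicit multiplier with
properties (i) and (iii) of Theorem \ref{thfast} that can be applied in
$O(n\log n)$ operations?


\end{document}
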